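# ON THE CONVERGENCE OF RECURSIVE ALGORITHMS: A ONE-STEP PROOF OF LJUNG'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Ljung's 1975 convergence theorem for recursive stochastic algorithms. The corrections satisfy a Lipschitz condition with a random constant and fading memory. The running averages of this constant, and of the corrections at each frozen parameter value, are assumed to converge. The theorem says that the estimates tend to an asymptotically stable point of the associated differential equation if they return infinitely often to a compact part of its domain of attraction. The proof reduces this to the scalar inequality $u_{n+1}\le(1-\gamma_{n+1})u_n$, where $\gamma_n$ is the gain. It uses no interpolation, no sums over time windows and no upcrossing argument. The Lyapunov function it needs is constructed explicitly.

AMS Classification No: 62L20

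Keywords: Stochastic approximation, ODE method, perturbed Lyapunov function.

## 1. Introduction

Ljung (1975, 1977) showed that the convergence of a recursive algorithm can be deduced from the stability of an ordinary differential equation (ODE), even when the observations are dependent and are influenced by all earlier estimates. His 1975 proof expands the algorithm over short time windows and invokes a smooth converse Lyapunov theorem. It then treats the lower limit of the Lyapunov function by cluster points and the upper limit by upcrossings.

Two other routes have become standard. Kushner and Clark (1978) interpolate the estimates, prove equicontinuity, and identify the subsequential limits as solutions of the ODE; see also Kushner and Yin (2003) and Liu, Chen and Zhang (2025). Benaïm (1996) and Borkar (2008) compare the estimates with solutions by Gronwall's inequality. The second route is the shortest known to me, but it first needs a bound on sums of the noise *along the actual estimates*. The elementary discrete proof of Kulkarni and Horn (1996) also starts from a condition of this kind. Ljung assumes averaging only at *frozen* parameter values, and does not assume that the estimates are bounded. To reach his theorem by these routes one therefore has to control the motion within a window, average the noise along that motion, compare with the ODE, and exclude escape from the domain of attraction.

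Here these stages are replaced by an estimate of a single step. For each of finitely many frozen values, the averaged noise is subtracted from the estimate. A Lyapunov function with a small penalty is evaluated at each corrected point, and the minimum is taken. This minimum obeys a linear recursive inequality, which gives boundedness and convergence together.

Several ingredients are borrowed. Subtracting averaged noise is a device used by Bravo and Cominetti (2024). Chandak (2026), the closest work in method, obtains from it a one-step inequality for contractive maps with martingale noise. Perturbed Lyapunov functions are treated at length by Kushner and Yin (2003). Lemma A.1 is a variant of the supremum construction of Yoshizawa (1966), which Kloeden and Lorenz (1986) applied to one-step discretizations. Minima of Lyapunov functions are familiar from switched systems, and localization by a penalty from viscosity solutions. What appears to be new is the penalized minimum over frozen values, which makes the one-step method work under Ljung's hypotheses.

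## 2. The Class of Algorithms

The estimates $x_n\in R^m$, $n\ge1$, are generated by

$$x_{n+1}=x_n+\gamma_{n+1}Q_n(x_n,\varphi_{n+1}),\qquad \gamma_n>0,\quad \gamma_n\to0,\quad \sum\gamma_n=\infty. \tag{1}$$

The observation $\varphi_{n+1}=\varphi_{n+1}(b(\cdot))$ is a function of random variables $e_1,\dots,e_{n+1}$ and parameters $b_1,\dots,b_n$. The algorithm uses $b_k=x_k$. Freezing all parameters at $b$ gives the observation $\bar\varphi_{n+1}(b)$. Write

$$H_n=Q_n\big(x_n,\varphi_{n+1}(x(\cdot))\big),\qquad \bar H_n(b)=Q_n\big(b,\bar\varphi_{n+1}(b)\big)$$

for the actual and the frozen corrections.

Ljung's regularity condition involves an open set $D^0\subset R^m$, random variables $w_n\ge0$, and numbers $q(N)\ge0$ tending to zero. It requires that

$$\big|Q_n\big(b_n,\varphi_{n+1}(b(\cdot))\big)-\bar H_n(\bar b)\big|\le w_n\Big\{\max_{n-N\le k\le n}|b_k-\bar b|+q(N)\Big\} \tag{2}$$

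whenever $0\le N<n$ and $\bar b,b_{n-N},\dots,b_n\in D^0$.

Starting from $z_1(b)=0$ and $r_1=0$, define the running averages

$$z_{n+1}(b)=(1-\gamma_{n+1})z_n(b)+\gamma_{n+1}\bar H_n(b),\qquad r_{n+1}=(1-\gamma_{n+1})r_n+\gamma_{n+1}w_n. \tag{3}$$

## 3. The Convergence Theorem

When $z_n(b)$ has a limit $f(b)$ on $D^0$, the associated ODE is

$$\dot x=f(x),\qquad x\in D^0. \tag{4}$$

The *domain of attraction* $D_1$ of a nonempty compact set $A\subset D^0$ consists of the points whose solutions exist in $D^0$ for all $t\ge0$ and tend to $A$. The set $A$ is *asymptotically stable* if $D_1$ is a neighbourhood of $A$ and, for each $\varepsilon>0$, solutions starting close enough to $A$ stay within $\varepsilon$ of it.

**Theorem 1 (Ljung).** *Let algorithm (1) satisfy (2), and let $D$ be compact. Assume that*

*(i) for each $b\in D^0$, $z_n(b)\to f(b)$ with probability one, and $r_n$ has a finite limit $r$ with probability one;*

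*(ii) with probability one, $x_n\in D$ for infinitely many $n$;*

*(iii) $x^*$ is an asymptotically stable stationary point of (4), with domain of attraction $D_1\supset D$.*

*Then $x_n\to x^*$ with probability one. If (iii) holds with a compact asymptotically stable set $A$ in place of $x^*$, then $\operatorname{dist}(x_n,A)\to0$ with probability one.*

The proof is in the appendix. It shows first that $f$ is Lipschitz, so that (4) is well posed.

The copy of Ljung (1975) available to me lacks the passage in which its Theorem 1 is stated. The hypotheses above are taken from that report's discussion and proof of the theorem.

*Remark.* Like the original, the proof works realization by realization. It applies to any realization for which (ii) and (iii) hold, $r_n$ converges, and $z_n(b)\to f(b)$ on $D^0$. A dense set of $b$ suffices if $f$ is continuous. In this sense $f$, $x^*$ and $D$ may be random.

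The idea is as follows. For fixed $b$, the corrected estimate $y_n(b)=x_n-z_n(b)+f(b)$ differs from $x_n$ by a vanishing amount. As long as it stays near $b$, each of its steps is nearly an Euler step for (4), so a Lyapunov function $V$ decreases along it up to a small error. The difficulty is that $b$ must be changed as the estimate moves, and each change makes the correction jump. These jumps need not be small compared with $\gamma_n$.

Taking a minimum over $b$ removes the difficulty, since changing to the minimizer can only lower the value. The penalty $\delta|y_n(b)-b|$ keeps the minimizer near $x_n$. Its slope $\delta$ is too small to spoil the descent of $V$. But $\delta$ is fixed while the corrections vanish, so in the end the penalty decides which $b$ is chosen.

## 4. An Application

Take the Robbins-Monro scheme with $\gamma_n=1/n$, corrections $Q(x_n,e_{n+1})$, and a stationary ergodic sequence $\{e_n\}$. Suppose that on $D^0$

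$$|Q(x,e)-Q(x',e)|\le\kappa(e)|x-x'|,\qquad E\kappa(e_1)<\infty,\qquad E|Q(x,e_1)|<\infty.$$

Then (2) holds with $q=0$ and $w_n=\kappa(e_{n+1})$. The averages (3) are sample means, so Birkhoff's ergodic theorem gives (i) with $f(b)=EQ(b,e_1)$. This recovers the known fact that (ii) and (iii) then suffice for convergence, without second moments or mixing rates.

## 5. Conclusions

Under Ljung's hypotheses, convergence follows from an inequality between two consecutive indices. The noise condition enters exactly in the form (3): the recursion for $z_n$ cancels the noise, and the recursion for $r_n$ cancels the random Lipschitz constant. The ODE serves only to construct $V$, and the estimates are never compared with its solutions over an interval of time.

## Appendix

### Proof of Theorem 1

Put $d(x)=\operatorname{dist}(x,A)$, where $A=\{x^*\}$ for the first assertion. Two standard facts are used. First, if $f$ is Lipschitz on $D^0$, the solution $\Phi_tx$ of (4) starting at $x$ is unique, is defined on an open set of pairs $(t,x)$, and is locally Lipschitz there. Second, since $\gamma_n\to0$ and $\sum\gamma_n=\infty$,

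$$u_{n+1}\le(1-\gamma_{n+1})u_n\ \text{ for all large } n\quad\Longrightarrow\quad\limsup u_n\le0. \tag{A.1}$$

Taking $u_n=-r_n$ shows that $r\ge0$.

To see that $f$ is Lipschitz, fix $b,b'\in D^0$ and $N$. By (3), and by (2) applied to a constant parameter sequence, (A.1) applies to

$$u_n=|z_n(b)-z_n(b')|-\big(|b-b'|+q(N)\big)r_n.$$

Letting $N\to\infty$ gives $|f(b)-f(b')|\le r|b-b'|$ with probability one. Hence any number $L$ with $P(r\le L)>0$ is a Lipschitz constant for $f$.

**Lemma A.1.** *For every sufficiently small $\varepsilon>0$ there are a function $V:R^m\to[0,3]$ and constants $c>0$, $\Lambda\ge1$ with the following properties, where $G=\{V<3\}$.*

*(a) $V$ and $f$ are $\Lambda$-Lipschitz, $G$ has compact closure in $D^0$, and $|f|\le\Lambda$ on $G$.*

*(b) $V\le1$ on $D$, and $V\ge c(d-\varepsilon)$ on $G$.*

*(c) $V(y+\gamma f(y))\le(1-\gamma)V(y)+\Lambda\gamma^2$ for $y\in G$ and $\gamma\ge0$.*

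*Proof.* Let $\varepsilon$ be so small that $\{d\le\varepsilon\}\subset D_1$. Choose $\rho\in(0,\varepsilon]$ such that solutions starting in $\{d<\rho\}$ stay in $\{d\le\varepsilon\}$. For $x\in D_1$ there is a $T$ with $d(\Phi_Tx)<\rho$, and this inequality persists on a closed ball $O$ around $x$. Thus $O\subset D_1$, so $D_1$ is open. Moreover $d(\Phi_tx')\le\varepsilon$ for all $x'\in O$ and $t\ge T$.

On $D_1$ define

$$g(x)=(d(x)-\varepsilon)^+\Big(1+\frac1{\operatorname{dist}(x,R^m\setminus D_1)}\Big),\qquad U(x)=\sup_{t\ge0}e^tg(\Phi_tx),$$

where the fraction is zero if $D_1=R^m$. The function $g$ is locally Lipschitz. It tends to infinity at the boundary of $D_1$ and as $|x|\to\infty$, so its sublevel sets are compact. On the ball $O$ the supremum may be restricted to $t\le T$. Hence $U$ is finite and locally Lipschitz. By its definition,

$$U\ge g,\qquad U(\Phi_tx)\le e^{-t}U(x).$$

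Choose $c>0$ with $cU\le1$ on $D$. Let $V=\min(cU,3)$ on $D_1$ and $V=3$ elsewhere. Then $V=3$ outside the compact set $\{g\le3/c\}\subset D_1$, so $V$ is Lipschitz on $R^m$. This gives (a) and (b) for large $\Lambda$.

For $y\in G$ the solution stays in $G$, where $f$ is bounded and Lipschitz. Therefore $|\Phi_\gamma y-y-\gamma f(y)|$ is at most a constant times $\gamma^2$. Also

$$V(\Phi_\gamma y)\le e^{-\gamma}V(y)\le(1-\gamma)V(y)+\tfrac32\gamma^2.$$

Since $V$ is Lipschitz, (c) follows after enlarging $\Lambda$. ∎

Following Ljung, take a countable dense set $B\subset D^0$. Fix a realization for which (ii) holds, $r_n\to r$, and $z_n(b)\to f(b)$ for all $b\in B$. Almost every realization qualifies.

Fix $\varepsilon$ and $V$ as in the lemma, and let $K=\{V\le2\}$, a compact subset of $G$. Given $\delta\in(0,1)$, choose $N$ with $q(N)\le\delta$, and a finite set $F\subset B$ with $\operatorname{dist}(x,F)\le\delta$ for all $x\in K$. Below, "large $n$" and $o(1)$ refer to $n\to\infty$ with these choices fixed.

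For $b\in F$ put $y_n(b)=x_n-z_n(b)+f(b)$. Then $y_n(b)-x_n\to0$, and subtracting (3) from (1) gives

$$y_{n+1}(b)-y_n(b)=\gamma_{n+1}\big\{z_n(b)+H_n-\bar H_n(b)\big\}. \tag{A.2}$$

For $x_n\in K$, the case $N=0$ of (2) bounds the right side by a constant times $\gamma_{n+1}(1+w_n)$. Since $\gamma_{n+1}w_n=r_{n+1}-(1-\gamma_{n+1})r_n\to0$, it follows that

$$x_{n+1}-x_n\to0\quad\text{along the indices with }x_n\in K. \tag{A.3}$$

Now define

$$W_n=\min_{b\in F}\big\{V(y_n(b))+\delta|y_n(b)-b|\big\}.$$

Each of the finitely many expressions in braces equals $V(x_n)+\delta|x_n-b|+o(1)$. Hence, with $b$ any minimizer at time $n$,

$$W_n=V(x_n)+\delta\operatorname{dist}(x_n,F)+o(1),\qquad |x_n-b|=\operatorname{dist}(x_n,F)+o(1). \tag{A.4}$$

**Lemma A.2.** *Let $C=13\Lambda^2$. If $n$ is large and $x_{n-N},\dots,x_n\in K$, then*

$$W_{n+1}\le(1-\gamma_{n+1})W_n+C\delta\,\gamma_{n+1}(1+w_n).$$

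*Proof.* Let $b$ be a minimizer at time $n$. Write $y=y_n(b)$, $y'=y_{n+1}(b)$, $\gamma=\gamma_{n+1}$ and $\theta=\gamma(1+w_n)$. For large $n$ we have $\gamma\le\delta$, $y\in G$ and $|y-x_n|=|z_n(b)-f(b)|\le\delta$. By (A.4), $|x_n-b|\le2\delta$, so $|y-b|\le3\delta$. By (A.3), also $|x_k-b|\le3\delta$ for $n-N\le k\le n$.

Condition (2) now gives $|H_n-\bar H_n(b)|\le4\delta w_n$, and (A.2) yields

$$|y'-y-\gamma f(y)|\le\gamma(\delta+3\Lambda\delta+4\delta w_n)\le4\Lambda\delta\theta.$$

In particular $|y'-y|\le5\Lambda\theta$. Using (a) and (c) in the first line below, and $\gamma|y-b|\le3\theta$ in the second,

$$\begin{aligned}V(y')&\le(1-\gamma)V(y)+5\Lambda^2\delta\theta,\\ |y'-b|&\le(1-\gamma)|y-b|+8\Lambda\theta.\end{aligned}$$

Add $\delta$ times the second line to the first, and use $W_{n+1}\le V(y')+\delta|y'-b|$. ∎

To finish the proof, put $u_n=W_n-C\delta(1+r_n)$. By (3), Lemma A.2 says that for large $n$

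$$u_{n+1}\le(1-\gamma_{n+1})u_n\qquad\text{if }x_{n-N},\dots,x_n\in K. \tag{A.5}$$

Since $C$ does not depend on $\delta$, we may take $\delta$ so small that $\eta=C\delta(2+r)\le\frac12$. By (A.4) and $r_n\to r\ge0$, for large $n$

$$V(x_n)\le u_n+\eta,\qquad\text{and}\qquad u_n\le V(x_n)\ \text{ if }x_n\in K. \tag{A.6}$$

By (ii) there are arbitrarily large $p$ with $x_p\in D$, and hence $V(x_p)\le1$. If $p$ is large enough, $N$ applications of (A.3) give $V(x_k)\le\frac32$ for $p\le k\le p+N$. By (A.6), the statement

$$x_p,\dots,x_n\in K\quad\text{and}\quad u_n\le\tfrac32$$

then holds for $n=p+N$. If it holds for some $n\ge p+N$, then $u_{n+1}\le\frac32$ by (A.5), and $V(x_{n+1})\le2$ by (A.6). It therefore holds for all $n\ge p+N$.

Thus (A.5) applies at every large $n$, and (A.1) and (A.6) give $\limsup V(x_n)\le\eta$. Letting $\delta\to0$ shows that $V(x_n)\to0$. By (b), $\limsup d(x_n)\le\varepsilon$. Since $\varepsilon$ may be taken arbitrarily small, $d(x_n)\to0$. ∎
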